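# Regular Inference without Queries for State Machines with Weakly Dependent Guards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regular inference builds a state machine model of a component from labeled input words. If the words are uniformly random, rather than chosen by the learner, the problem is hard under cryptographic assumptions. We show that it becomes much easier when the guards of different states are nearly independent. Say that a machine has *dependence* at most $\psi$ if knowing where a random symbol leads from one state changes the probability of each successor of any other state by a factor within $1\pm\psi$. Consider $n$ states, an alphabet $\Sigma$, words of length $L$ and error $\varepsilon$, and put $N=4nL/\varepsilon$. If $\psi\le 1/(64\ln N)$, then acceptance can be learned from uniformly random words, labeled only as accepted or rejected, in time $(N|\Sigma|)^{O(\log N)}$, whatever the transition graph. The time is polynomial if $\psi\le N^{-\Omega(1)}$. For $\psi$ between $n^{-1/2}$ and about $(\log n)^{-2}$, our exponent is optimal up to a constant factor among statistical query algorithms. We also consider random guards over $k$ boolean parameters, on any graph in which each state is a sink or has two equally likely successors. These machines are learnable in time polynomial in $N$ and $2^k$ once $k\ge(1+c)\log_2\log_2 n$ for a fixed $c>0$. For $k\le\log_2\log_2 n-\omega(1)$, no statistical query algorithm achieves this on all such graphs.

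## 1 Introduction

Test generation and model checking need a model, and for many components the only source of a model is observed behavior. Angluin's algorithm [Ang87] constructs a finite automaton in polynomial time from membership and equivalence queries. It thus requires full control over the inputs of the component, and someone who can find errors in a conjectured model.

The inputs of a protocol entity are messages with parameters, so its alphabet is large. Berg, Jonsson and Raffelt [BJR06] model such an entity as a *parameterized system*, in which each state uses guards over boolean parameters to divide the symbols into a few classes. Their algorithm infers these partitions, and saves membership queries at the price of more equivalence queries. Later work treats general guards, using queries [AD18] or suitably chosen samples [FFZ23]. Since queries are the bottleneck, one would prefer to use randomly generated traces alone. For arbitrary automata this is cryptographically hard [KV94], even under the uniform distribution [DV21].

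In this paper, we show that the partitions of [BJR06] offer a way around this obstacle. Over a binary alphabet, all states that inspect a symbol partition the alphabet in the same way. With parameters, different states can use nearly independent partitions, and then the effect of a symbol carries a weak signature of the state that read it. We measure the deviation from pairwise independence by one number, the dependence $\psi$. For $n$ states, uniformly random words of length $L$, error $\varepsilon$, and $N=4nL/\varepsilon$, we obtain the following results.

1. **Arbitrary graphs.** If $\psi\le1/(64\ln N)$, acceptance is learnable without queries in time polynomial in $N$ and $(|\Sigma|L)^\ell$, where
$$\ell=O\Big(1+\frac{\log N}{\log(1/(32\psi\ln N))}\Big).$$
We assume nothing about mixing, or about how easily states are reached or distinguished. For $\psi$ between $n^{-1/2}$ and about $(\log n)^{-2}$, we prove a matching lower bound for statistical query algorithms.

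2. **Branching graphs.** Suppose that each state is a sink or has no successor of probability above $1/2$. Then $\psi\le1/32$ suffices, and the time is $\mathrm{poly}(N)\,|\Sigma|^{O(1+\log N/\log(1/\psi))}$. At $\psi=1$, statistical query algorithms need exponential time.

3. **Random guards.** Fix any graph in which each state is a sink or has two equally likely successors, and draw the guards at random over $k$ parameters. Then $(1+o(1))\log_2\log_2 n$ parameters is the threshold above which statistical query inference takes time polynomial in $N$ and $2^k$. Here more parameters make inference easier.

Message types are normally inspected by all states, which creates dependence. We therefore also show that the upper bounds hold when the assumptions are made separately for each message type, provided that the learner may choose the types. It never sets a parameter or asks an equivalence query.

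The main step is to prove that every nonnegligible function of the current state is correlated with a few input symbols. We repeatedly take the part of the function that is due to one earlier symbol. If no correlation appears, then the contributions of different states must cancel. Weak dependence shrinks the possible cancellation geometrically, while the total squared norm is conserved. This cannot go on for more than $\ell$ rounds.

Earlier positive results for random inputs use more information or a random graph. Freund et al. [FKR+97] allow an arbitrary graph with randomly labeled states, but observe the label of every state visited. Angluin and Chen [AC15] learn random automata when the final state is revealed. The closest result is that of Cheng [Che26], who learns automata with a random transition table from one label per word in polynomial time. Neither that result nor ours implies the other. Ours holds for every machine that satisfies a deterministic condition.

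Our learner is a spectral method [HKZ12, BCLQ14], organized like the tensor-train decomposition [Ose11]. The idea that logarithmically many observations can separate many hidden states is known for hidden Markov models, with generic parameters [AMR09] or under conditions on the transition matrix [SKLV17]. What is new is a quantitative guarantee from pairwise conditions on guards, for all transition graphs.

*Organization.* Section 2 describes inference from random traces. Section 3 defines dependence and proves the main structural theorem. Section 4 gives the algorithm and its complexity. Section 5 treats random guards and lower bounds, and Section 6 concludes.

## 2 Inference of Finite Automata

In this section, we fix the learning model and describe the correlations that take the place of an observation table.

Let $\mathcal M=(Q,\delta,q_0,F)$ be a DFA over $\Sigma$ with at most $n$ states. For $w\in\Sigma^L$, let $f(w)=1$ if $w$ is accepted and $f(w)=-1$ otherwise. A *trace* is a pair $(w,f(w))$ with $w=x_1\cdots x_L$ uniformly random. A learner *infers* $\mathcal M$ if, with probability at least $1-\eta$, it outputs a classifier that differs from $f$ on at most a fraction $\varepsilon$ of $\Sigma^L$. The learner knows $n$, $L$, $\varepsilon$, $\eta$ and the numerical bounds assumed in our theorems. We put $N=4nL/\varepsilon$. We count arithmetic operations on reals, and treat singular value decomposition as an exact polynomial-time operation.

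It is convenient to let the transition function vary with the position. Given *step functions* $\delta_1,\dots,\delta_L:Q\times\Sigma\to Q$, put $s_0=q_0$ and $s_i=\delta_i(s_{i-1},x_i)$. For a DFA, every $\delta_i$ is $\delta$. Let $\pi_t$ be the distribution of $s_t$, and let $P_{i,t}(q,r)$ be the probability that steps $i+1,\dots,t$ lead from $q$ to $r$.

The learner knows a space $\Phi$ of real functions on $\Sigma$ that contains all indicators $x\mapsto\mathbf 1[\delta_i(q,x)=r]$. It also knows an orthonormal basis of $\Phi$ that includes the constant $1$. Write $\Lambda=\dim\Phi$, and let $\Phi_0$ be the subspace of functions with mean zero. One can always take $\Lambda=|\Sigma|$.

A *test* on a set $T$ of positions is a product $\chi=\prod_{i\in T}\varphi_i(x_i)$ of nonconstant basis functions. Distinct tests are orthonormal.

**Definition 1.** A *state function at time $t$* is a map $U$ from $Q$ to a Euclidean space $\mathcal H$. Put
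$$e(U)=\mathbb E\|U(s_t)\|^2,\qquad m(U)=\|\mathbb E\,U(s_t)\|^2 .$$
For $1\le i\le t$, let $\partial_iU$ be the state function at time $i-1$, with values in $L^2(\Sigma)\otimes\mathcal H$, given by
$$(\partial_iU)(q):\ x\longmapsto (P_{i,t}U)(\delta_i(q,x))-(P_{i-1,t}U)(q).$$
For $T=\{i_1<\dots<i_j\}\subseteq\{1,\dots,t\}$, put $U_T=\partial_{i_1}\cdots\partial_{i_j}U$, and put $U_\emptyset=U$. □

**Lemma 1.** *Let $U$ be a state function at time $t$.*

1. *We have $e(U)=m(U)+\sum_{i=1}^te(\partial_iU)$. For $D\le t$, the last $D$ terms of the sum add up to the expected variance of $U(s_t)$ given $s_{t-D}$.*
2. *We have $m(U_T)=\sum_\chi\|\mathbb E[\chi\,U(s_t)]\|^2$, where $\chi$ ranges over the tests on $T$.*
3. *For all $i$ and $q$, we have $\sum_{T:\min T=i}\|U_T(q)\|^2\le\max_r\|U(r)\|^2$.*

*Proof.* The sequence $(P_{i,t}U)(s_i)=\mathbb E[U(s_t)\mid x_1,\dots,x_i]$ is a martingale. Hence
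$$U(s_t)=\mathbb E\,U(s_t)+\sum_{i=1}^t(\partial_iU)(s_{i-1})(x_i)$$
is an orthogonal decomposition, which gives part 1.

Decomposing each $(\partial_iU)(s_{i-1})$ in the same way, and continuing, we obtain $U(s_t)=\sum_T\overline U_T(x_T)$, where $\overline U_T$ is the mean of $U_T$ over the state. By induction on $|T|$, all values of $U_T$ lie in $\Phi_0^{\otimes T}\otimes\mathcal H$. The tests on $T$ are an orthonormal basis of $\Phi_0^{\otimes T}$, and part 2 follows.

For part 3, apply the same expansion to the run that starts in $q$ at time $i-1$. The functions $U_T$ do not depend on the starting state. In this run $\overline U_T=U_T(q)$ whenever $\min T=i$, so the claim follows from orthogonality. □

## 3 Inference of Parameterized Systems

In this section, we show that tests on few positions suffice when guards are weakly dependent.

Following [BJR06], let $Act$ be a finite set of actions. A symbol has the form $\alpha(\overline d)$, where $\alpha\in Act$ and $\overline d$ is a tuple of booleans. We give all actions the same arity $d$. A *parameterized system* is a DFA over these symbols in which each transition is labeled by an action and a guard, which is a conjunction of parameters and negated parameters. It has *parameter complexity* at most $k$, where $1\le k\le d$, if the guards of each state and action together mention at most $k$ parameters.

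We let $\Phi$ be spanned by the products of a function of the action and a parity of at most $k$ parameters. Thus $\Lambda=|Act|\sum_{i\le k}\binom di\le|\Sigma|$.

**Definition 2 (Dependence).** Let $x$ be a uniformly random symbol, and put $P(q,r)=\Pr[\delta(q,x)=r]$. The function $\delta$ has *dependence at most $\psi$* if, for all states $q\ne q'$ and all states $r,r'$,
$$\big|\Pr[\delta(q,x)=r\text{ and }\delta(q',x)=r']-P(q,r)P(q',r')\big|\le\psi\,P(q,r)P(q',r').\qquad\square$$

This is the $\psi$-mixing coefficient of probability theory, applied to pairs of partitions of $\Sigma$. For example, let each state choose between two successors by a balanced predicate. Then the dependence is the largest absolute correlation between two of the predicates. An alphabet of size $K$ has room for $2^{\Omega(\psi^2K)}$ such predicates, so the guards may be very far from linearly independent.

We use the definition through the following immediate consequence. If $q\ne q'$, $r=\delta(q,x)$ and $r'=\delta(q',x)$, then for all maps $g,g'$ from $Q$ to a Euclidean space,
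$$\big|\mathbb E\langle g(r),g'(r')\rangle-\langle\mathbb Eg(r),\mathbb Eg'(r')\rangle\big|\le\psi\;\mathbb E\|g(r)\|\;\mathbb E\|g'(r')\|.\tag{1}$$

**Definition 3.** Let $D\ge1$ and $0<\beta\le1$. The step functions are *$(D,\beta)$-branching* if $P_{i,i+D}(q,r)\le1-\beta$ whenever $\delta_{i+D+1}(r,\cdot)$ is not constant. □

Intuitively, a state that inspects its input cannot be predicted almost surely $D$ steps ahead. Call a state a *sink* if it is its own only successor. A DFA is $(1,\frac12)$-branching if each state is a sink or has no successor of probability above $\frac12$.

Suppose that every step function has dependence at most $\psi>0$. We consider two alternative assumptions.

- **(A)** We have $\psi\le1/(64\ln N)$. In this case put $\gamma=32\psi\ln N$, $D=L$ and $\beta=1$.
- **(B)** The step functions are $(D,\beta)$-branching, and $\psi\le\beta^2/(8D)$. In this case put $\gamma=4\psi D/\beta^2$.

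In both cases $\gamma\le\frac12$. Define
$$\ell=1+\Big\lceil\frac{3\ln N}{\ln(1/\gamma)}\Big\rceil,\qquad\sigma=(\beta^2/2)^\ell N^{-3}.$$
A set of positions is *short* if it has at most $\ell$ elements and consecutive elements differ by at most $D$. A *short test* is a test on a short set. There are at most $L(2\Lambda D)^\ell$ short tests.

**Theorem 1 (Visibility Theorem).** *Assume (A) or (B). Let $U$ be a state function at time $t\le L$ with $\|U(q)\|\le1$ for all $q$. If*
$$\sum_{\chi}\|\mathbb E[\chi\,U(s_t)]\|^2\le\sigma,$$
*where $\chi$ ranges over the short tests on subsets of $\{1,\dots,t\}$, then $e(U)\le1/N$.*

To measure cancellation in a state function $U$ at time $t$, put
$$b(U)=\sum_{q,q'}\pi_t(q)\pi_t(q')\,|\langle U(q),U(q')\rangle|,$$
and let $o(U)$ be the part of this sum with $q\ne q'$. The Cauchy–Schwarz inequality gives $b(U)\le e(U)$. In the expansion of $m(U)$, the diagonal terms sum to $b(U)-o(U)$, and the others sum to at least $-o(U)$. Hence
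$$b(U)\le m(U)+2\,o(U).\tag{2}$$

The next lemma is a martingale form of the level-one inequality for boolean functions [Tal96], with the usual exponential moment proof. Let $\mathbf 1_v$ be the indicator of the state $v$, regarded as a state function at time $t$. Put
$$\Delta_i=(\partial_i\mathbf 1_v)(s_{i-1})(x_i),\qquad A_i(v)=\mathbb E|\Delta_i|.$$

**Lemma 2.** *If $\pi=\pi_t(v)>0$, then $\sum_iA_i(v)^2\le2\pi^2\ln(1/\pi)$. If $\pi=0$, all $A_i(v)$ vanish.*

*Proof.* The second claim is clear. For the first, let
$$X_i=\operatorname{sign}\Delta_i-\mathbb E[\operatorname{sign}\Delta_i\mid x_1,\dots,x_{i-1}].$$
Given the earlier symbols, $X_i$ has mean zero and lies in an interval of length $2$. By orthogonality of martingale differences, $\mathbb E[\mathbf 1_v(s_t)X_i]=\mathbb E[\Delta_iX_i]=A_i(v)$.

Put $S=\sum_iA_i(v)^2$ and $Z=\sum_iA_i(v)X_i$, so that $\mathbb E[Z\mid s_t=v]=S/\pi$. Jensen's inequality and Hoeffding's lemma give
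$$\pi\exp(S/\pi^2)\le\mathbb E\exp(Z/\pi)\le\exp\big(S/(2\pi^2)\big).$$
Taking logarithms proves the claim. □

**Lemma 3.** *If all step functions have dependence at most $\psi$, then every state function $U$ at time $t$ satisfies*

1. *$o(\partial_iU)\le\psi\,b(U)$ for each $i\le t$, and*
2. *$\sum_{i\le t}o(\partial_iU)\le16\psi\ln N\,\big(b(U)+N^{-3}e(U)\big)$.*

*Proof.* Since $U=\sum_v\mathbf 1_v\,U(v)$, we have
$$\langle\partial_iU(q),\partial_iU(q')\rangle=\sum_{v,v'}\langle U(v),U(v')\rangle\,\langle\partial_i\mathbf 1_v(q),\partial_i\mathbf 1_{v'}(q')\rangle.\tag{3}$$
The last factor is the covariance of $P_{i,t}(\delta_i(q,x),v)$ and $P_{i,t}(\delta_i(q',x),v')$. For $q\ne q'$, inequality (1) bounds its absolute value by $\psi P_{i-1,t}(q,v)P_{i-1,t}(q',v')$. Multiplying by $\pi_{i-1}(q)\pi_{i-1}(q')$ and summing proves part 1, because $\pi_{i-1}P_{i-1,t}=\pi_t$.

For part 2, apply (1) after subtracting the means. This bounds the same covariance by $\psi\,\mathbb E_x|\partial_i\mathbf 1_v(q)(x)|\;\mathbb E_x|\partial_i\mathbf 1_{v'}(q')(x)|$. Summing (3) as before gives
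$$o(\partial_iU)\le\psi\sum_{v,v'}|\langle U(v),U(v')\rangle|\,A_i(v)A_i(v').$$
Put $\omega(v)=(\sum_iA_i(v)^2)^{1/2}$. By Cauchy–Schwarz,
$$\sum_io(\partial_iU)\le\psi\sum_{v,v'}|\langle U(v),U(v')\rangle|\,\omega(v)\omega(v').\tag{4}$$

Let $c=16\ln N$, and call $v$ *light* if $\pi_t(v)<N^{-8}$. If $v$ is not light, Lemma 2 gives $\omega(v)\le\sqrt c\,\pi_t(v)$. If $v$ is light, it gives $\omega(v)\le N^{-4}\sqrt{c\,\pi_t(v)}$, since $y\ln(1/y)$ increases on $(0,N^{-8}]$. So the pairs without a light state contribute at most $c\,b(U)$ to the sum in (4). The other pairs contribute at most
$$cN^{-4}\Big(\sum_v\sqrt{\pi_t(v)}\,\|U(v)\|\Big)^2\le cN^{-4}\,n\,e(U)\le cN^{-3}e(U).\qquad\square$$

**Lemma 4.** *Assume (B), and put $\rho=(1-\psi)\beta$. Let $T\ne\emptyset$, and let $U'=U_T$, which is a state function at time $t'=\min T-1$. Then*
$$\sum_{\max(0,\,t'-D)<i\le t'}e(\partial_iU')\ \ge\ \rho\,e(U')-m(U').$$

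*Proof.* If $t'<D$, the sum equals $e(U')-m(U')$ by Lemma 1. Otherwise it equals the expected variance of $U'(s_{t'})$ given $s_{t'-D}$.

The function $U'$ is obtained by applying $\partial_{t'+1}$. Therefore $U'(v)=0$ when $\delta_{t'+1}(v,\cdot)$ is constant. Moreover, (1) gives $|\langle U'(v),U'(v')\rangle|\le\psi\|U'(v)\|\|U'(v')\|$ for $v\ne v'$.

Fix $s_{t'-D}=q$, and put $\mu_v=P_{t'-D,t'}(q,v)$ and $u_v=\|U'(v)\|$. The conditional variance is at least
$$\sum_v\mu_v(1-\mu_v)u_v^2-\psi\sum_{v\ne v'}\mu_v\mu_{v'}u_vu_{v'}\ \ge\ (1-\psi)\sum_v\mu_v(1-\mu_v)u_v^2,$$
where we used $2u_vu_{v'}\le u_v^2+u_{v'}^2$. By Definition 3, $1-\mu_v\ge\beta$ whenever $u_v\ne0$. Averaging over $q$ gives at least $\rho\,e(U')$. □

*Proof of Theorem 1.* Let $e_j$, $m_j$ and $b_j$ be the sums of $e(U_T)$, $m(U_T)$ and $b(U_T)$ over the short sets $T$ of size $j$. By Lemma 1, the hypothesis says that $\sum_{j\le\ell}m_j\le\sigma$. We must bound $e_0$.

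We first compare $e_\ell$ with $b_\ell$. Let $z(i,q)$ be the sum of $\|U_T(q)\|^2$ over short sets of size $\ell$ with minimum $i$. Lemma 1 gives $z(i,q)\le1$. By Cauchy–Schwarz,
$$e_\ell^2=\Big(\sum_{i,q}\pi_{i-1}(q)z(i,q)\Big)^2\le nL\sum_{i,q}\pi_{i-1}(q)^2z(i,q)\le\frac N4\,b_\ell.\tag{5}$$

*Case (A).* Every set of at most $\ell$ positions is short, and each nonempty set arises exactly once by adding a new minimum to a smaller set. Lemma 1 therefore gives $e_j=m_j+e_{j+1}$ for $j<\ell$. In particular, $e_j\le1$ for all $j$, and $e_0\le\sigma+e_\ell$. By (2) and part 2 of Lemma 3,
$$b_{j+1}\le m_{j+1}+\gamma\,(b_j+N^{-3}).$$
Since $b_0\le1$ and $\gamma\le\frac12$, we get $b_\ell\le\sigma+\gamma^\ell+N^{-3}\le3N^{-3}$. Now (5) and $N\ge4$ give
$$e_0\le N^{-3}+\frac{\sqrt3}{2N}\le\frac1N.$$

*Case (B).* Here $\psi\le\frac18$, so $\rho^2\ge\beta^2/2$. Hence $2\psi D\le\gamma\rho^2$ and $\sigma\le\rho^{2(\ell-1)}N^{-3}$.

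All singletons are short, so $e_1=e_0-m_0$ and $b_1\le1$. For $1\le j<\ell$, a short set of size $j+1$ arises from one of size $j$ by adding one of the at most $D$ positions just before its minimum. Lemma 4 gives the first of the following inequalities, and (2) with part 1 of Lemma 3 gives the second:
$$e_{j+1}\ge\rho e_j-m_j,\qquad b_{j+1}\le m_{j+1}+\gamma\rho^2b_j .$$
Thus $e_\ell\ge\rho^{\ell-1}e_0-\sigma$ and $b_\ell\le\sigma+(\gamma\rho^2)^{\ell-1}\le2\rho^{2(\ell-1)}N^{-3}$. By (5),
$$e_0\le N^{-3}+\frac1{\sqrt2\,N}\le\frac1N.\qquad\square$$

## 4 An Algorithm for Inference of Parameterized Systems

In this section, we turn Theorem 1 into a learner. It works backwards through the positions. For each $t$ it finds a space $W_t$ of functions of the suffix $x_{t+1}\cdots x_L$, of dimension at most $n$. This space plays the role of the distinguishing suffixes in Angluin's algorithm, and the short tests play the role of the prefixes.

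Let $W_L$ consist of the constants. For $t=L-1,\dots,0$, do the following.

- Form $Y_t=\Phi\otimes W_{t+1}$, where $\Phi$ acts on $x_{t+1}$, with its product orthonormal basis.
- Let $H_t$ be the matrix with entries $\mathbb E[f\chi y]$. Its rows are the short tests $\chi$ on subsets of $\{1,\dots,t\}$, and its columns are the basis functions $y$ of $Y_t$. Compute an estimate $\widehat H_t$ by averaging over $R$ new traces.
- If $t\ge1$, let $W_t\subseteq Y_t$ be spanned by the $n$ leading right singular vectors of $\widehat H_t$, or by all of them if there are fewer.

The matrix $\widehat H_0$ has a single row. Let $\widehat f\in Y_0$ be the function with these coordinates, and output the sign of $\widehat f$.

**Theorem 2.** *Let a parameterized system have dependence at most $\psi$ and satisfy (A) or (B). For a suitable $R$, the algorithm infers the system from traces alone, in time polynomial in $N$, $1/\eta$ and $(2\Lambda D/\beta)^\ell$. The same holds for any DFA with these properties, with $\Lambda=|\Sigma|$.*

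*Proof.* The functions $\chi$ and $y$ depend on disjoint positions, so $\mathbb E[(f\chi y)^2]=1$. Each estimated entry therefore has variance at most $1/R$. Take
$$R=\big\lceil4n\Lambda L^2(2\Lambda D)^\ell/(\sigma\eta)\big\rceil.$$
By Markov's inequality, with probability at least $1-\eta$ we have $\|\widehat H_t-H_t\|_F^2\le\sigma/4$ for all $t$, where $\|\cdot\|_F$ is the Frobenius norm. Assume this from now on.

Let $\Pi_t$ be the orthogonal projection onto $L^2(\Sigma^t)\otimes W_t$. These spaces are nested and $\Pi_Lf=f$, so
$$\|f-\Pi_1f\|^2=\sum_{t=1}^{L-1}\|\Pi_{t+1}f-\Pi_tf\|^2.\tag{6}$$

Fix $t$. Let $f_r$ give the label of a suffix $x_{t+2}\cdots x_L$ read from the state $r$, and let $f_r'$ be its projection onto $W_{t+1}$. For a prefix $x_1\cdots x_t$ that leads to $q$, the restriction of $\Pi_{t+1}f$ to this prefix is
$$G(q)=\sum_r\mathbf 1[\delta(q,x_{t+1})=r]\;f_r'.$$
We have $G(q)\in Y_t$ and $\|G(q)\|\le1$. Row $\chi$ of $H_t$ is $\mathbb E[\chi\,G(s_t)]$, so $H_t$ has rank at most $n$.

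For $t\ge1$, let $\Gamma$ project $Y_t$ onto the orthogonal complement of $W_t$. Since the truncated singular value decomposition is a best approximation of rank $n$, we have $\|\widehat H_t\Gamma\|_F\le\|\widehat H_t-H_t\|_F$. The state function $U=\Gamma G$ therefore satisfies
$$\sum_\chi\|\mathbb E[\chi U(s_t)]\|^2=\|H_t\Gamma\|_F^2\le4\|\widehat H_t-H_t\|_F^2\le\sigma.$$
Theorem 1 gives $e(U)\le1/N$, and $e(U)$ is the $t$th term of (6).

For $t=0$, the row of $H_0$ holds the coordinates of $\Pi_1f=G(q_0)$, so $\|\widehat f-\Pi_1f\|^2\le\sigma/4\le1/N$. By orthogonality, $\|f-\widehat f\|^2\le L/N\le\varepsilon$. Every misclassified word has $|f-\widehat f|\ge1$, which proves the error bound.

The bases of all $W_t$ are evaluated on a word in one backward pass of matrix products. Hence both the algorithm and its classifier run within the stated time. □

*Several actions.* If several states branch on the action, the dependence will usually be large. It is then enough that the learner controls the actions. A *scripted trace* is a trace whose actions are prescribed by the learner, and whose parameter values are uniformly random and observed.

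**Theorem 3.** *Suppose that for each action $\alpha$, the function $(q,\overline d)\mapsto\delta(q,\alpha(\overline d))$ has dependence at most $\psi$. Suppose also that (A) holds, or that (B) holds for the step functions of every fixed sequence of actions. Then the system can be inferred from scripted traces within the time bound of Theorem 2.*

*Proof.* At stage $t$, draw $\lceil2N\ln(2nL/\eta)\rceil$ uniformly random action sequences $\overline\alpha$ of length $t$. For each of them, form $H_t$ conditioned on these first $t$ actions, using short tests of the parameters only. The remaining actions are chosen uniformly. Stack these matrices. All rows are still linear combinations of the vectors $G(q)$, so the rank is at most $n$.

With polynomially more traces, the squared estimation error of every stack is at most $\sigma/4$, except with probability $\eta/2$. Applying Theorem 1 to the step functions of each sampled $\overline\alpha$ gives
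$$\sum_q\Pr[s_t=q\mid\overline\alpha]\;\|U(q)\|^2\le1/N.$$

If $\pi_t(q)\ge1/N$, a random $\overline\alpha$ satisfies $\Pr[s_t=q\mid\overline\alpha]\ge\pi_t(q)/2$ with probability at least $1/(2N)$. Except with probability $\eta/2$, such a sequence is sampled for all such $t$ and $q$. Then $\pi_t(q)\|U(q)\|^2\le2/N$ for every $q$. Each term of (6) is at most $2n/N$, and the total error is at most $2nL/N\le\varepsilon$. □

*Constructing a state machine.* The classifier above is the sign of a weighted automaton. If it is accurate enough, it can answer the queries needed to build a deterministic model. When Theorem 2 or 3 is used for this purpose, $N$ must be computed from the smaller error below.

**Theorem 4.** *There is a constant $C$ with the following property. Let $f$ come from a system with at most $n$ states and parameter complexity at most $k$. Suppose we are given a classifier with error at most $(\varepsilon\eta/(2nL\Lambda))^C$. Then, with probability $1-\eta$, we can construct a system with at most $n(L+1)+1$ states, parameter complexity at most $k$, and error at most $\varepsilon$ on $\Sigma^L$. The numbers of steps and of classifier calls are polynomial in $N$, $\Lambda$ and $1/\eta$.*

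*Proof.* Put $\xi=\varepsilon\eta/(8(L+1))$. For each $t\le L$, draw $R$ random prefixes $u$ of length $t$ and $R$ random suffixes $v$ of length $L-t$. Also draw $R$ random symbols $x$. Classify all words $uv$ and $uxv$ of length $L$.

We take $R\ge n/\xi$ to be a sufficiently large polynomial. Each classified word is uniformly distributed, so for large $C$ all answers are correct except with probability $\eta/4$. It thus suffices to analyze the construction with true labels.

The *row* of a state at time $t$, or of a prefix leading to it, lists its labels on the sampled suffixes of length $L-t$. Each of the following fails with probability at most $\eta/4$.

- At every time, any two states with equal rows disagree on at most a fraction $\xi$ of all suffixes. The failure probability is at most $(L+1)n^2(1-\xi)^R$.
- For each action and each union of two sets of $k$ parameters, every assignment occurs in a sampled symbol. The failure probability is at most $\Lambda^4(1-\Lambda^{-2})^R$.

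The new states are the rows of sampled prefixes at each time, together with a rejecting sink. A row is represented by the first sampled prefix $u$ that has it. For each action, the row of $ux$ depends on at most $k$ parameters of $x$. Search for $k$ parameters and a table that fit the sampled symbols. By the second property, the result is the true map. Use it to define the guarded transitions, sending rows that are not states to the sink. States at time $L$ accept according to their row, and lead to the sink.

To bound the error, fix the suffixes and imagine that each list of prefixes is continued forever. For a random word, start in $q_0$. Let $q_t'$ be the state reached by the representative of the row of $q_t$, and put $q_{t+1}=\delta(q_t',x_{t+1})$. The state $q_t$ is independent of the prefixes of length $t$. By induction, both $q_t$ and $q_t'$ have distribution $\pi_t$.

The representative is missing from the first $R$ prefixes with probability at most $n/R$, since there are at most $n$ rows and $y(1-y)^R\le1/R$. Replacing $q_t$ by $q'_t$ changes the label of the remaining suffix with probability at most $\xi$. The expected error is thus at most $2(L+1)\xi=\varepsilon\eta/4$, and Markov's inequality completes the proof. □

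## 5 Randomly Generated Systems and Lower Bounds

In [BJR06], the cost of inference was measured on random systems as a function of parameter complexity. We now ask this question for inference from traces, keeping the transition graph arbitrary.

Consider a system with one action of arity $k$, so that each state has $2^k$ outgoing symbols. To *shuffle* the system is to permute these symbols uniformly at random, independently at each state. This randomizes the guards. It preserves the graph, the accepting states, and all probabilities $P(q,r)$.

**Theorem 5.** *Fix $p,c,\beta>0$ and $D$, and let $n$ be sufficiently large. Suppose that every nonzero $P(q,r)$ is at least $p$, and that either*

1. *the system is $(D,\beta)$-branching and $2^k\ge(\ln(n/\eta))^{1+c}$, or*
2. *$2^k\ge(N/\eta)^c$.*

*Then the shuffled system is inferred from traces in time polynomial in $N$, $1/\eta$ and $2^k$, with probability at least $1-2\eta$ over the shuffle and the traces.*

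*Proof.* Fix $q\ne q'$, successors $r$ of $q$ and $r'$ of $q'$, and the shuffle at $q'$. The symbols leading from $q$ to $r$ form a sample without replacement of size at least $p2^k$. Consider the fraction of them that lead from $q'$ to $r'$. By Hoeffding's inequality [Hoe63], it differs from $P(q',r')$ by more than $\psi P(q',r')$ with probability at most $2\exp(-2p^3\psi^22^k)$. A union bound shows that, with probability $1-\eta$, the dependence is at most
$$\psi=\Big(\frac{\ln(2n^4/\eta)}{2p^3\,2^k}\Big)^{1/2}.$$
In the first case, (B) holds with $\gamma=2^{-\Omega(k)}$, so $\ell=O(1+(\log N)/k)$. In the second, (A) holds with $\ell=O(1)$. Now apply Theorem 2 with $\Lambda=2^k$. □

For lower bounds we use statistical queries [Kea98]. Such a query specifies a function $\phi(w,f(w))$ with values in $[-1,1]$, and receives its expectation up to a tolerance $\tau$. Define the *cost* of a learner as its number of queries divided by $\tau^2$.

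The algorithm of Theorem 2 can be run in this model with polynomial overhead. It only estimates means of variables with second moment $1$, and truncating such a variable at $\pm1/\xi$ changes its mean by at most $\xi$. The following lemma is the standard orthogonality argument [BFJ+94].

**Lemma 5.** *Let the target be uniformly distributed over $M$ functions that agree outside a nonempty set $E\subseteq\Sigma^L$ and are pairwise orthogonal on $E$. Against a suitable oracle, a learner of cost $\kappa$ attains error at most $\Pr[E]/4$ with probability at most $(\kappa+4)/M$.*

*Proof.* Fix the learner's random choices. Write a query as $A(w)+B(w)f(w)$ with $|B|\le1$. The oracle answers $\mathbb E[A+Bf(1-\mathbf 1_E)]$ whenever the tolerance permits. This value is the same for all targets. By Bessel's inequality, it is forbidden for at most $\tau^{-2}$ of them.

All but $\kappa$ targets therefore lead to the same classifier. This classifier succeeds only for targets with which it has correlation at least $\frac12$ on $E$. By Bessel's inequality, there are at most four of these. □

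In particular, a small constant in (B) cannot be replaced by $1$. Every DFA over two symbols has dependence at most $1$, and becomes $(1,\frac12)$-branching if we add the last symbol to its state. The $2^L$ parities of subsets of positions have such automata with $O(L)$ states. By Lemma 5, they require cost $\Omega(2^L)$.

We next show that the number of parameters in the first case of Theorem 5 is asymptotically optimal.

**Theorem 6.** *Let $h$ be sufficiently large and $2\le2^k\le h/8$. Put $n=8\cdot4^h$, $L=h+2^h$ and $\varepsilon=2^{-h-2}$. Consider the systems with one action of arity $k$ and at most $n$ states, each of which is a sink or has two equally likely successors. Suppose that a statistical query learner attains error $\varepsilon$ on the shuffle of each such system with probability at least $\frac12$. Then its cost is $n^{\Omega((\log n)/2^k)}$.*

*Proof.* Put $j=\lfloor h/2^{k+3}\rfloor$. The graph starts with a complete binary tree of depth $h$. For each leaf $\lambda$, independently choose a uniformly random set $S_\lambda$ of $j$ positions in $\{h+1,\dots,L\}$.

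Attach to $\lambda$ the states $(\lambda,t,a,a')$, where $h\le t\le L$ and $a,a'\in\{0,1\}$, identifying $\lambda$ with $(\lambda,h,0,0)$. For $t<L$, the two equally likely successors of $(\lambda,t,a,a')$ are

- $(\lambda,t+1,0,0)$ and $(\lambda,t+1,1,0)$, if $t+1\in S_\lambda$, and
- $(\lambda,t+1,a,0)$ and $(\lambda,t+1,a,1)$, otherwise.

States with $t=L$ are sinks, and accept when $a=0$.

After shuffling, call $\lambda$ *aligned* if each of its $4j$ states with $t+1\in S_\lambda$ updates $a$ by adding the first parameter modulo $2$. This has probability at least $2^{-4j2^k}\ge2^{-h/2}$, independently of $S_\lambda$ and of the other leaves. So some leaf is aligned, except with probability at most $\exp(-2^{h/2})$.

Condition on the identity of the first aligned leaf $\lambda$, on the guards of the tree, and on everything attached to the other leaves. The set $S_\lambda$ remains uniform. Let $E$ be the set of words that lead through $\lambda$, so that $\Pr[E]=2^{-h}$. Outside $E$ the target is fixed. On $E$ it is the parity of the first parameter over the positions in $S_\lambda$, and these parities are orthogonal. Lemma 5 applies with $M=\binom{2^h}{j}\ge2^{hj/2}$, which gives the bound. □

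Finally, the exponent under (A) cannot be improved for worst-case guards.

**Theorem 7.** *Let $h$ be sufficiently large, $L=2^h$, $n=4^h$, and $2^{-h}\le\psi\le1/h$. Consider the systems with one action, at most $n$ states, at most $16\psi^{-3}$ symbols, and dependence at most $\psi$. A statistical query learner that attains error $\frac14$ on each of them with probability at least $\frac12$ has cost $n^{\Omega(\log n/\log(1/\psi))}$.*

For $\psi\le h^{-2}$, Theorem 2 infers these systems at cost $n^{O(\log n/\log(1/\psi))}$, so the bounds match.

*Proof.* Let $K$ be the least power of two with $K\ge8h/\psi^2$, so that $K\le16\psi^{-3}$. Write each of $K$ symbols as $(y,z)$, where $z$ is one bit. For $1\le i\le h$ and each $y$, choose $c_i(y)\in\mathbb F_2^{\,i}$ uniformly and independently. From $h$ symbols $(y_i,z_i)$, compute the bits
$$a_i=z_i+c_i(y_i)\cdot(1,a_1,\dots,a_{i-1}),$$
and put $g=(-1)^{a_h}$.

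For a set $S$ of $h$ positions, let $f_S$ apply $g$ to the symbols in $S$. A machine computes $f_S$ by storing the position and the bits obtained so far. It ignores symbols outside $S$, and moves to a sink when $a_h$ is known. It has at most $n$ states.

*The dependence is small.* Fewer than $2^h$ states inspect their input, one for each tuple $(a_1,\dots,a_{i-1})$. Their predicates are balanced because of $z$. The correlation of two distinct predicates is an average of $K/2$ independent random signs. It exceeds $\psi$ in absolute value with probability at most $2\exp(-K\psi^2/4)\le2\exp(-2h)$. By a union bound, the dependence is at most $\psi$ with probability greater than $\frac12$, for all $S$ at once.

*Few symbols reveal nothing.* Put $j=\lfloor(h-1)/\log_2(2hK)\rfloor$. Fix the symbols with indices in a set $J\subseteq\{1,\dots,h\}$, where $|J|\le j$.

Start with the expression $a_h$, and process $i=h,\dots,1$, maintaining an affine expression for $a_h$ in terms of $a_1,\dots,a_i$. If $a_i$ occurs in it and $i\in J$, substitute the definition of $a_i$. If $a_i$ occurs and $i\notin J$, stop. In that case flipping $z_i$ flips $a_h$, so the conditional mean of $g$ is zero.

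To avoid stopping, we need $h\in J$, and $a_i$ must be absent when each $i\notin J$ is processed. The coefficient of $a_i$ at that point is the corresponding entry of $c_h(y_h)$, plus a term determined by its later entries and by the other vectors. Exposing the entries from last to first shows that the process avoids stopping with probability at most $2^{j-h}$.

The process does not depend on the bits $z_i$, and there are at most $(hK)^j$ choices of a nonempty $J$ and its values $y_i$. So with probability at least $\frac12$, the mean of $g$ given any $j$ symbols is zero. Fix vectors $c_i(y)$ that have both properties.

*Many targets are orthogonal.* If $|S\cap S'|\le j$, conditioning on the symbols in $S'$ shows that $\mathbb E[f_Sf_{S'}]=0$. Take a prime $\nu$ between $L/(3h)$ and $L/h$. To each polynomial $u$ of degree at most $j$ over $\mathbb F_\nu$, assign the set
$$S=\{(i-1)\nu+u(i)+1:\ 1\le i\le h\}.$$
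Two such sets share at most $j$ positions. Lemma 5 therefore applies with $E=\Sigma^L$ and $M=\nu^{j+1}$. Since $\nu=n^{\Omega(1)}$ and $j+1=\Omega(h/\log(1/\psi))$, the bound follows. □

## 6 Conclusions

We have shown that a pairwise condition on guards makes state machines learnable from uniformly random traces. For sufficiently weak dependence, the time is quasi-polynomial or polynomial on every transition graph. On branching graphs with random guards, about $\log_2\log_2 n$ boolean parameters mark the change from superpolynomial to polynomial statistical query complexity. Thus the parameters that make queries expensive in [BJR06] can make queries unnecessary.

The condition is a real restriction. Two states that branch on the same flag already have dependence $1$. We also assume independent uniform symbols, and our polynomials have high degree, so we make no claim about practical performance.

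Two questions remain open. One is whether the factor $\ln N$ in assumption (A) can be removed. The other is whether random guards over $O(\log\log N)$ parameters allow polynomial time on all graphs. By Theorem 7, a statistical query algorithm for that problem would have to use more than their small dependence.
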